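# SWEEPING A FLOW BY A SLOWLY CHANGING PATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a planar network whose source and terminal share a face, the uppermost path algorithm builds a maximum flow from a sequence of paths in which every edge enters at most once. We ask how often the edges must enter in other networks. Every acyclic flow in a graph with n vertices, m edges and no parallel edges has an ordered path decomposition with O(n√m) entries in all, against O(nm) for the usual decomposition. Given the flow, such a decomposition is found in O(n√m log n) expected time. On an orientable surface of genus g ≥ 2, O(n√g) entries suffice. Both bounds on the entries are optimal in the worst case. There is also a decomposition in which no edge enters more than O(√g (log g)^2.33) times, which is optimal up to the logarithmic factor.

## 1. Introduction

### 1.1. Basics

A network consists of a directed graph G = (V, E), a source s, a terminal t and edge capacities. G has n vertices, m edges and no parallel edges. Our auxiliary graphs may have parallel edges.

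A flow is *acyclic* if the edges that carry it contain no directed cycle. By cancelling cycles, every network has an acyclic maximum flow. Throughout, f is an acyclic flow of value |f| > 0. We discard the edges without flow and the isolated vertices, and number the vertices so that every edge leads to a larger number. Then s is first and t is last.

A *sweep* of f is a sequence of directed (s,t)-paths P₁, …, P_h with positive amounts, such that the amounts of the paths containing an edge e total f(e). We view it as one path that changes during the time [0, |f|), each P_i being current for a time equal to its amount.

Let r(e) be the number of *entries* of e, that is, the number of maximal time intervals during which e is on the current path. The *size* of the sweep is

Σ_e r(e) = |P₁| + Σ_i |P_{i+1} − P_i|.

Up to a factor of two, this is the space needed to list each path by its difference from the preceding one.

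### 1.2. Results

Ford and Fulkerson [4] introduced the uppermost path algorithm for (s,t) planar networks. Itai and Shiloach [6, Lemma B] proved that its paths form a sweep with r(e) ≤ 1. Their O(n log n) implementation depends on this fact, since it recovers f(e) from the times at which e enters and leaves. Matuschke and Peis [7] studied this consecutivity in lattices of paths. They showed that, among planar graphs, only the (s,t) planar ones have a path lattice that is both consecutive and submodular. Traub, Vargas Koch and Zenklusen [9] use a circular form of the property for noncrossing decompositions of planar flows.

We ask how much of Lemma B survives without planarity. The standard decomposition [5] has at most m paths, and hence size O(nm). We know of no better earlier bound for general networks. Dynamic trees [8] handle these paths implicitly, but do not make successive paths similar. Nor is it enough to reorder a given decomposition, as one does for spanning paths of low crossing number [1]: some decompositions have size Ω(nm) in every order (§4).

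In §2 we show that every acyclic flow has a sweep of size O(n√m), and we find one from f in O(n√m log n) expected time.

In §3 the graph is embedded in an orientable surface of genus g. Put γ = g + 2. We obtain a sweep in which every edge has O(√γ (log γ)^{log₂5}) entries, where log₂5 < 2.33. In particular, O(√m (log m)^2.33) entries per edge suffice in every graph. We also obtain a sweep of size O(n√γ), and a random sweep in which every edge has O(√γ) expected entries.

In §4 we show that the bounds n√m, n√γ and √γ cannot be improved, even if any maximum flow may be chosen.

### 1.3. Splicing and bundling

Two operations are used throughout. The first is the familiar decomposition determined by ordering the edges at each vertex; compare the coherent routes of [2].

A *piece* is a directed path with at least one edge, together with a positive amount λ. Its *positions* are the numbers in [0, λ). A family of pieces *adds up to f* if, for each edge e, the amounts of the pieces containing e total f(e).

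To *splice* such a family, order at each vertex v the pieces that end at v, and also those that begin at v. Lay the positions of each sequence end to end, starting from 0. For v ≠ s, t both sequences cover the same interval I_v, by conservation. At s and t the one nonempty sequence defines I_v.

Let a point travel along a piece at a fixed position. At the last vertex v of the piece, it passes to the position of an outgoing piece that covers the same point of I_v. The resulting trajectories from s to t are the *routes*. Every position of every piece lies on exactly one route.

Let J be a set of vertices containing s and t. A *thread* is the part of a route between two successive vertices of J on it. Suppose a thread uses positions y₁, …, y_j of pieces with amounts λ₁, …, λ_j. It is *lowest* if min y_i = 0. We regard a lowest thread as a piece of amount min(λ_i − y_i).

**LEMMA 1.1.** *The lowest threads add up to f.*

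*Proof.* Adding the same number to all the positions of a thread gives a thread along the same path, provided the positions remain in range. Hence every thread arises in exactly one way by raising a lowest thread by some δ ≥ 0 smaller than its amount. Fix a piece Q and an edge e of Q. The lowest threads that use e within Q thus occupy intervals which partition the positions of Q. Sum over Q. Q.E.D.

A *bundle* is a sequence of pieces with the same first vertex and the same last vertex. A *bundling* is a family of bundles whose pieces add up to f. Replacing each bundle by one edge carrying its total amount gives an acyclic flow, the *quotient*.

A *block* of an edge e is a maximal set of consecutive pieces of one bundle that all contain e. A block of a vertex v is defined likewise, using the pieces that have v as an interior vertex. Let ρ(e) and ρ(v) be the numbers of blocks in the whole bundling.

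When the edges have prices p(e) ≥ 0, the price of a piece is the sum of the prices of its edges.

**LEMMA 1.2.** *Let p′(B) be the largest price of a piece of the bundle B. A sweep of the quotient, with entry numbers r′, can be expanded into a sweep of f with*

Σ_e p(e) r(e) ≤ Σ_e p(e) ρ(e) + Σ_B p′(B)(r′(B) − 1).

*Proof.* While B is on the current path of the quotient, run through its pieces in order, spending on each a time equal to its amount. Pause while B is off the path. At every moment the running pieces form a walk from s to t, which is a path because G is acyclic. This is a sweep of f.

An edge enters only when one of its blocks begins, or when a bundle resumes with a piece containing it. The bundle B resumes r′(B) − 1 times. Q.E.D.

## 2. Small sweeps in general networks

### 2.1. Preliminaries

The algorithm is recursive, and the recursion needs prices p(e) ≥ 0 and vertex weights w(v) ≥ 0. The *loss* of a sweep is Σ p(e)(r(e) − 1). The *interior weight* of a path is the total weight of its vertices other than its ends.

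For real M ≥ 1 and W > 0, an instance has *type (M, W)* if:

(i) p(e) ≤ w(v) whenever v is an end of e;

(ii) Σ w(v) ≤ W;

(iii) E is partitioned into at most M directed paths, called *trails*, such that f is constant on each trail and each trail has interior weight at most W/√M.

Parallel edges are allowed here. The trails, with their flows as amounts, are pieces that add up to f.

We sample vertices so as to hit long paths, as in [10], and bundle the short threads between sampled vertices. A few threads miss the sample for a long distance. These are passed on edge by edge, so that a later sample can still cut them. This is the purpose of the trails.

### 2.2. The sweep algorithm

Let A = 2010. The constants have not been optimized.

**ALGORITHM R** (for an instance of type (M, W)).

1. Splice the trails, using any orders. If √M < 2A, return the lowest threads for J = {s, t}, in any order.
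2. Set ℓ = AW/√M. Put s and t in J. Put every other vertex v in J independently, with probability 1 − exp(−w(v)/ℓ).
3. Find the lowest threads. Call one *long* if its interior weight exceeds 20ℓ, and *short* otherwise. Go back to step 2 unless:
   - (a) |J| ≤ 5√M/A;
   - (b) the interior weights of the lowest threads total at most 12ℓM;
   - (c) the interior weights of the long ones total at most 10⁻⁵ℓM.
4. Collect the short threads with the same two ends into one bundle. Break each long thread into single edges, and make each of these a bundle by itself.
5. Form the quotient, with the prices p′ of Lemma 1.2. Set w′(v) = w(v) + 40ℓ for v ∈ J, and w′(v) = w(v) otherwise.
6. Make each bundle of short threads a trail of one edge. Divide the copy of each long thread into trails, breaking it at an interior vertex whenever the interior weight accumulated since the last break, that vertex included, exceeds 20ℓ.
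7. Solve the quotient recursively as an instance of type (M′, W′) = (M/402², 201W). Expand the result by Lemma 1.2.

Note that W′√M′ = W√M/2.

### 2.3. The validity and complexity of Algorithm R

Arithmetic operations and biased coin tosses are counted at unit cost.

**THEOREM 2.1.** *Let f be an acyclic flow.*

(i) *For any prices p ≥ 0, some sweep of f satisfies Σ p(e) r(e) = O(√m) · Σ p(e). This holds also with parallel edges.*

(ii) *If there are no parallel edges, Algorithm R finds a sweep of f of size O(n√m) in O(n√m log n) expected time. The output lists the time intervals of every edge.*

We need three lemmas.

**LEMMA 2.1.** *Each trial of steps 2 and 3 succeeds with probability at least 1/4.*

*Proof.* The expected number of sampled vertices is at most W/ℓ = √M/A. Since √M/A ≥ 2, Markov's inequality shows that (a) fails with probability at most 1/4.

For a trail τ, consider the route through position 0 of τ. This route does not depend on J. Its *stretch* runs from the last vertex of J at or before the beginning of τ to the first vertex of J at or after the end of τ. Let Y_τ be the interior weight of the stretch.

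Every lowest thread uses position 0 of some trail, and so lies in the stretch of that trail. Different threads of one stretch have disjoint interiors. Thus the total in (b) is at most Σ Y_τ, and the total in (c) is at most the sum of those Y_τ that exceed 20ℓ.

Follow the route forwards, starting with the last vertex of τ. Let X be the weight met before the first vertex of J. A fixed set of vertices of weight y avoids J with probability at most exp(−y/ℓ), so Pr(X > y) ≤ exp(−y/ℓ). The same holds for the corresponding weight X′ in the backward direction. The variables X and X′ involve disjoint sets of vertices and are independent.

The interior weight of τ is at most ℓ, so Y_τ ≤ ℓ + X + X′. Hence Y_τ/ℓ is stochastically dominated by 1 + Γ, where Γ has density x·exp(−x) on x ≥ 0. Now E(1 + Γ) = 3, and

∫₁₉^∞ (1 + x) x exp(−x) dx = 421 exp(−19) < 10⁻⁵/4.

By Markov's inequality, each of (b) and (c) fails with probability at most 1/4. Q.E.D.

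**LEMMA 2.2.** *The quotient has type (M′, W′).*

*Proof.* In a thread with at least two edges, every edge meets an interior vertex. Therefore

(2.1) the price of such a thread is at most twice its interior weight.

So a short thread either has price at most 40ℓ or is a single edge. Its ends lie in J, and in both cases its price is at most the new weight of each end. The other bundles are copies of old edges. This proves (i).

By (a), Σ w′(v) ≤ W + 40ℓ · 5√M/A = 201W. This proves (ii).

There are at most |J|²/2 ≤ M′/2 bundles of short threads. A long thread of interior weight y gives at most 1 + y/(20ℓ) ≤ y/(10ℓ) trails. By (c), the long threads give at most 10⁻⁶M ≤ M′/2 trails. The new flow is constant on each trail. No interior vertex of a new trail lies in J, so its interior weight is at most 20ℓ, whereas W′/√M′ = 40.2ℓ. This proves (iii). Q.E.D.

**LEMMA 2.3.** *The sweep returned has loss at most 48AW√M.*

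*Proof.* We use induction on the depth of the recursion. In step 1 there are at most M paths, each of price at most W. The loss is at most MW ≤ 2AW√M.

Otherwise, ρ(e) is at most the number of lowest threads containing e, and at most one lowest thread consists of e alone. By (2.1) and (b),

Σ p(e)(ρ(e) − 1) ≤ 24ℓM = 24AW√M.

By Lemma 1.2, the loss is at most this quantity plus the loss of the sweep of the quotient. The latter is at most 48AW′√M′ = 24AW√M. Q.E.D.

*Proof of Theorem 2.1.* Initially every edge is a trail and M = m.

(i) We may assume that some price is positive. Let w(v) be the largest price of an edge at v, and take W = 2Σ p(e). Apply Lemma 2.3.

(ii) Take all prices and weights equal to 1, and W = n. Since m ≤ n², the size is at most m + 48An√m = O(n√m).

At depth i of the recursion put Z = W√M = 2⁻ⁱn√m. Then M ≤ Z. All prices and weights remain at least 1, so the instance has at most M + W√M ≤ 2Z edges. It suffices to show that this level takes O(Z log n) expected time.

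A route can be followed in either direction in O(log n) time per edge, by binary search in the intervals I_v. If the algorithm stops in step 1, it follows O(1) routes of at most W edges each.

In step 3 we trace all the stretches. A thread found several times is kept only for the first trail in which it has position 0. The expected number of edges traced is at most Σ E(1 + Y_τ) ≤ M + 3ℓM = O(Z). The trials are independent and their expected number is at most four. Steps 4–6 require only sorting and scanning.

To expand, merge the time intervals of each bundle with its sequence of pieces, and write each resulting interval on the edges of its piece. Every piece is written once, and every resumption of B causes at most p′(B) further writes. By the estimates in Lemma 2.3 there are O(Z) writes. Finally, sort the intervals of each edge and unite adjacent ones. Q.E.D.

Amounts are only added, subtracted and compared. Hence an integral flow receives a sweep with integral amounts.

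## 3. Bounds for every edge and for networks on surfaces

Theorem 2.1 controls an average, and single edges might still enter very often. We now bound all edges at once, and replace m by the genus.

Subdivide every edge by a new vertex, its *midpoint*, and renumber the vertices. It then suffices to count the entries of vertices.

### 3.1. Ribbons

A ribbon records which paths lie side by side. Grouping parallel portions of curves is a standard device on surfaces; see [3]. Our definition needs no surface.

A *ribbon* consists of finitely many *strands* and *links*. The strands are (s,t)-paths with amounts that add up to f. A link connects two distinct strands, and is *present* at all the vertices in some interval [a, b] of the numbering, whether or not its strands visit them. At each vertex, every strand must have at most two present links. The links present at a vertex thus form paths and cycles on the set of strands. Cycles of length two are allowed.

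A link has a *loose start* if a ≠ s, and a *loose end* if b ≠ t. The *runs* of v are the components of the graph formed by the strands through v and the links between them that are present at v.

An *(M, T)-ribbon* has at most M loose starts, at most M loose ends, and at most T runs at every vertex.

**LEMMA 3.1.** *If some bundling has at most M bundles, and ρ(v) ≤ T for all v, then there is an (M, T + 1)-ribbon.*

*Proof.* Splice the pieces, keeping those of each bundle together and in their own order at both ends. Take as strands the lowest threads for J = {s, t}. By the proof of Lemma 1.1, the strands occupy intervals which partition each bundle and each I_v.

Call two strands *neighbors* in a bundle, or at v, if their intervals there are adjacent. Neighbors in a bundle are neighbors at both its ends. For each maximal chain v₀, B₁, v₁, …, B_j, v_j (j ≥ 0) along which two strands are neighbors, create a link present on [v₀, v_j].

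Given a strand and a vertex v, either v is an end of one of the bundles of the strand, or v lies in the numbering strictly between the ends of exactly one of them. In either case the strand has at most two present links.

A loose start at v comes from two neighbors that arrive in different bundles. The number of such pairs is at most the number of bundles ending at v. So there are at most M loose starts, and likewise at most M loose ends.

The strands occupying I_v lie in one run of v, and so do the strands of any one block of v. Q.E.D.

**LEMMA 3.2.** *If G embeds in an orientable surface of genus g, then there is a (10g + 2, 1)-ribbon.*

*Proof.* G is connected, so by decreasing g if necessary we may assume that all faces are discs. A *corner* is the angle between two consecutive edges at a vertex. It is a *source corner* if both edges leave the vertex, a *sink corner* if both enter, and *mixed* otherwise.

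Around a face Φ, source and sink corners alternate. Let a_Φ be the number of each. By acyclicity a_Φ ≥ 1. A vertex v ≠ s, t has 2b_v mixed corners, where b_v ≥ 1. Counting corners gives m = Σ a_Φ + Σ b_v, and Euler's formula gives

(3.1) Σ_Φ (a_Φ − 1) + Σ_{v≠s,t} (b_v − 1) = 2g.

At each v ≠ s, t choose a corner in which an entering edge is followed clockwise by a leaving edge. At s and t choose any corner. Starting from the chosen corner, order the leaving edges clockwise and the entering edges counterclockwise. Splice the single edges in these orders, and take as strands the lowest threads for J = {s, t}.

We regard positions as increasing from left to right. If b_v = 1, one mixed corner of v lies to the left of the first entering and first leaving edges, and the other lies to the right of the last ones. A strand's *right neighbor* in an edge, or at v, is the strand that occupies the next interval.

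Call a face *regular* if a_Φ = 1, it has no mixed corner at a vertex with b_v > 1, and it contains neither of the corners chosen at s and t. Such a face is bounded by two directed paths from a vertex u to a vertex z. Their first edges are consecutive in the order at u, and their last edges are consecutive in the order at z.

The rightmost strand in the first edge of the left path follows that whole path, and is rightmost in every edge and at every interior vertex of it. The symmetric statement holds for the right path. These two strands are therefore neighbors at u and at z. We call the second the right neighbor of the first *along the face*.

Create a link for each maximal chain of vertices, edges and regular faces along which one strand is the right neighbor of another. It is present from the first to the last vertex of the chain. A strand has a right neighbor along a face only where it has none in its edge or vertex. So at every vertex it has at most one present link on each side. Every vertex has exactly one run.

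A loose end at u comes from two leaving edges that are consecutive in the order at u and do not form the source corner of a regular face. There are three cases:

- They form no corner. This happens at most Σ(b_v − 1) times.
- They form a corner of a face with a_Φ > 1. This happens at most 2Σ(a_Φ − 1) times.
- They form the only source corner of an irregular face. There are at most 2 + Σ_{b_v>1} 2b_v ≤ 2 + 4Σ(b_v − 1) such faces.

By (3.1), there are at most 10g + 2 loose ends. Loose starts are symmetric. Q.E.D.

### 3.2. Cutting a ribbon

We next turn a ribbon back into a bundling whose bundles have few distinct ends. Two linked strands can be bundled only between vertices at which both are cut. Cutting one of them alone would spoil the link. We therefore cut only whole groups of linked strands, and only where this settles many loose links.

The algorithm marks strands at vertices, and gives each link two numbers α and β between which it will be used.

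**ALGORITHM C** (for a ribbon and an integer k ≥ 1).

1. Mark all strands at s and at t. For each link, set α = +∞ if its start is loose, and α = s otherwise. Set β = −∞ if its end is loose, and β = t otherwise.
2. (Forward pass.) Process the vertices v ≠ s, t in increasing order. A link present at v is *firm* if α < v, and *waiting* if α = +∞. In the graph of all strands and firm links, let U be the union of the components that consist entirely of strands through v. If at least k waiting links have both strands in U, mark all strands of U at v, and set α = v for all these links.
3. (Backward pass.) Do the same in decreasing order. Now a link present at v is *firm* if α < v < β, and *waiting* if β = −∞. The assignment made is β = v.
4. Cut the strands at their marks. For each link with α < β, *join* the corresponding pieces of its two strands between α and β.
5. Delete one join from each cycle of joins. Return the resulting paths of joined pieces as the bundles.

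### 3.3. A validity proof of Algorithm C

**LEMMA 3.3.** *For an (M, T)-ribbon, Algorithm C returns a bundling such that:*

(i) *at most 2⌊M/k⌋ vertices other than s and t are ends of bundles;*

(ii) *ρ(v) ≤ 5T + 2k for every v;*

(iii) *there are at most M + (1 + 2M/k)(5T + 2k) bundles.*

*Proof.* A link with α < β is present throughout [α, β], and both its strands are marked at α and at β. At a vertex strictly between, the link is firm in both passes, so either both strands are marked or neither is. Hence step 4 is well defined, and joined pieces have the same ends. All joins of a piece come from links present at its first vertex, so there are at most two. Thus step 5 produces a bundling.

(i) A vertex at which the forward pass makes marks uses up at least k loose starts. In the backward pass it uses up at least k loose ends.

For the other parts, fix v ≠ s, t. Let D be the set of links in the runs of v whose final values satisfy α > v or β < v. These are the links of the runs that are still waiting after one of the passes has processed v. Let T₁ be the number of runs containing a link of D. We claim that

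(3.2) |D| ≤ 4T₁ + 2k.

Consider one pass as it reaches v. List the waiting links of a run in order along it, starting anywhere if the run is a cycle. Each strand between two successive waiting links already has two links in the run, and so has no other present link. No firm link leaves this set of strands, and all of them visit v. Hence they lie in U.

It follows that every waiting link of a run, except possibly the first and the last, has both strands in U. If the pass makes marks at v, all such links stop waiting. If it does not, there are fewer than k of them in all. Each pass therefore contributes at most 2T₁ + k links to D, which proves (3.2).

(ii) The pieces having v in their interior belong to the strands through v that are unmarked at v. Consider a link of a run which is not in D and has an unmarked strand. Then α ≤ v ≤ β, and equality on either side would mean that both strands are marked. So α < v < β, both strands are unmarked, and their pieces through v are joined in step 4.

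Removing D divides the runs into at most T + |D| parts. By the preceding paragraph, each part is wholly marked or wholly unmarked, and the pieces of an unmarked part are connected by joins.

Suppose step 5 deletes one of these joins. Its cycle comes from links with α < v < β, which form a whole component of the links present at v. The run concerned lies in this component. It therefore has no link of D, and loses only this one join. Consequently

ρ(v) ≤ T + (4T₁ + 2k) + (T − T₁) ≤ 5T + 2k.

(iii) If a link of a run has α ≤ v < β and one strand marked at v, then both are marked, and their pieces beginning at v are joined. A link of a run that fails α ≤ v < β is in D or has β = v. So the number of bundles beginning at v is at most 5T + 2k plus the number of links with β = v.

Similarly, the number beginning at s is at most T plus the number of links with β = −∞. The additional terms count each loose end at most once. Now sum over the vertices allowed by (i). Q.E.D.

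### 3.4. The resulting bounds

**THEOREM 3.1.** *Let G embed in an orientable surface of genus g, and let k = ⌈4√(10g + 2)⌉. Every acyclic flow in G has a sweep with*

r(e) ≤ 25(k + 1)(log₂ k)^{log₂5} *for every edge e.*

*Proof.* Lemma 3.2 gives an (M₀, T₀)-ribbon with M₀ = 10g + 2 and T₀ = 1.

Suppose we have an (M_i, T_i)-ribbon with M_i ≥ k. Apply Algorithm C. The bundles have at most 2 + 2M_i/k ≤ 4M_i/k distinct end vertices. Concatenate the bundles that have the same two ends. This increases no ρ(v), and leaves at most 8M_i²/k² bundles. By Lemma 3.1 there is a ribbon with

M_{i+1} = 8M_i²/k² and T_{i+1} = 5T_i + 2k + 1.

The quantity 8M_i/k² is at most 1/2 initially and is squared in each round. Hence M_j < k for some j ≤ ⌈log₂ log₂ k⌉. Also T_{i+1} + k ≤ 5(T_i + k), so T_j + k ≤ 5^j(k + 1).

Apply Algorithm C once more. By Lemma 3.3(i), all bundles now lead from s to t, and their concatenation is a sweep. The entries of an original edge are the blocks of its midpoint. There are at most 5T_j + 2k ≤ 5^{j+1}(k + 1) of them. Q.E.D.

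Any choice of cyclic orders at the vertices embeds a connected graph with genus at most (m − n + 1)/2. This gives the following.

**COROLLARY.** *Every acyclic flow on m ≥ 2 edges has a sweep in which each edge enters O(√m (log m)^2.33) times.*

For averages the logarithmic factor is not needed.

**THEOREM 3.2.** *Let f be an acyclic flow in a graph without parallel edges that embeds in an orientable surface of genus g. Put γ = g + 2.*

(i) *For any prices p ≥ 0, some sweep satisfies Σ p(e) r(e) = O(√γ) · Σ p(e).*

(ii) *Some sweep has size O(n√γ).*

(iii) *There is a probability distribution on sweeps under which every edge has O(√γ) expected entries.*

*Proof.* (i) Apply Algorithm C with k = 1 to the ribbon of Lemma 3.2. We obtain O(γ) bundles, with ρ(v) ≤ 7 for all v.

In the quotient, split each vertex v ≠ s, t into an edge v⁻ → v⁺ that carries all the flow through v. Give this edge price p(e) if v is the midpoint of e, and price 0 otherwise. Give a bundle the total price of the original edges whose midpoints are interior to some piece of it. The new prices p′ total at most 8Σ p(e), and the new graph has O(γ) edges. By Theorem 2.1(i), it has a sweep with Σ p′r′ = O(√γ) · Σ p(e).

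Expand this sweep as in Lemma 1.2. A midpoint v enters only when one of its blocks begins, when a bundle having v in its interior resumes, or when v⁻ → v⁺ enters. Therefore Σ p(e) r(e) ≤ 7Σ p(e) + Σ p′r′.

(ii) Euler's formula gives m ≤ 3n + 6g for the original graph. If g ≤ n, then m ≤ 9n, and we use (i) with unit prices. Otherwise m ≤ 9g, and we use Theorem 2.1(ii).

(iii) The vectors r of all sweeps lie in ℕ^E, so only finitely many of them are minimal coordinatewise. Consider the finite game in which one player picks such a vector r, the other picks an edge e, and the first pays r(e). By (i), every mixed strategy of the second player has a reply of expected cost O(√γ). The minimax theorem completes the proof. Q.E.D.

## 4. Lower bounds

For positive integers q and L, define the network N(q, L) as follows. There are q paths from s to vertices a₁, …, a_q, and q paths from vertices b₁, …, b_q to t. We call these 2q paths *arms*. They are disjoint except at s and t, and each consists of L edges of capacity q. For all i and j there is an edge a_i → b_j of capacity 1.

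This network has 2qL + 2 vertices and 2qL + q² edges. Its genus is therefore at most (q² − 1)/2.

**LEMMA 4.1.** *N(q, L) has a unique maximum flow. In every sweep of it, the arms enter more than q² times in all.*

*Proof.* Saturating all edges gives a flow of value q². The edges a_i → b_j form a cut of this capacity. Every maximum flow saturates them, and conservation determines the rest.

Each edge a_i → b_j lies on exactly one (s,t)-path, so all q² paths occur in the sweep. The first path brings in two arms. Each change to a different path brings in at least one. Q.E.D.

**THEOREM 4.1.**

(i) *For 16 ≤ n ≤ m ≤ n² there is a network with at most n vertices and m edges in which every sweep of a maximum flow has size at least n√m/64.*

(ii) *For 1 ≤ g ≤ n²/16 there is a network with at most n vertices and genus at most g in which every sweep of a maximum flow has size at least n√g/16. Under every distribution on such sweeps, some edge has at least √g/4 expected entries.*

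*Proof.* In (i) take q = ⌊√m/4⌋ ≥ √m/8. In (ii) take q = ⌊√g⌋ ≥ √g/2. In both cases 1 ≤ q ≤ n/4. Set L = ⌊n/(4q)⌋ ≥ n/(8q).

The network has at most n/2 + 2 ≤ n vertices. In (i) it has at most n/2 + m/16 ≤ m edges. By Lemma 4.1, every sweep has size at least Lq² ≥ nq/8, and the average of r(e) over the edges of the arms exceeds q/2. Q.E.D.

Finally, we justify the remark in §1.2 that reordering alone is insufficient. Let d be a power of two. Connect d diamonds in series, each diamond offering two paths of two edges. Send one unit along each of the d paths whose choices are given by the rows of a Hadamard matrix of order d. Any two of these paths differ in d/2 diamonds, so every ordering of them has size at least d² = Ω(nm). Yet the graph is (s,t) planar. The paths must be chosen together with their order.

## 5. Conclusions

The single entry per edge that holds in (s,t) planar networks deteriorates as the square root of the genus. For acyclic flows in graphs without parallel edges, the worst-case size of a best sweep is Θ(n√m) for n ≤ m ≤ n², and Θ(n√g) for 1 ≤ g ≤ n²/16.

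For the largest number of entries of one edge in one sweep, our upper and lower bounds differ by a factor O((log γ)^2.33). We have not been able to remove it. It arises from the factor 5 that is lost in each of the O(log log γ) rounds of Theorem 3.1. We also make no claim about the running time of the constructions of §3.

Algorithm R starts from a known flow, so it is not a new way of computing a maximum flow. The lower bounds concern paths that never cancel flow, and augmenting paths with backward edges may do better. Since N(q, L) contains a large complete bipartite graph, it is also natural to ask whether excluding a fixed minor guarantees sweeps of nearly linear size.
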